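# Landscape Analysis of Stochastic Policy Gradient Methods from Gradients Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Liu (2024) matches each non-degenerate stationary point of a discounted value function with a nearby stationary point, of the same index, of the empirical objective. Its proof combines uniform convergence of gradients, uniform convergence of Hessians, and differential topology. We show that the first of these suffices: a finite difference controls the Hessian, and a contraction produces the stationary point. The argument keeps the rate $\tilde O(\sqrt{H|\mathcal S||\mathcal A|}/((1-\gamma)\sqrt n))$ and also gives the converse matching. The printed theorem needs three repairs, which concern the empirical objective, the horizon and the constant. We prove the repaired theorem and justify each repair by a counterexample.

**Keywords:** Reinforcement Learning · Policy Gradient · Stationary Points · Sample Complexity.

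## 1 Introduction

Policy gradient methods [1] maximize a non-concave value function that they observe only through samples. One therefore wants to know whether sampling preserves its maxima, minima and saddle points. Liu [2, Theorem 4] states that it preserves the non-degenerate ones, and bounds how far they move.

The proof in [2] follows the method of Mei, Bai and Montanari [3], also used in [4,5]. One proves uniform convergence of the gradient and of the Hessian, splits the region of small gradient into components, and applies a topological index theorem to each component.

The closest elementary alternative is due to Kuchibhotla [6, Theorems 2.1 and 2.2, Remark 2.1], who uses a fixed point argument from estimation theory [7,8]. His remark is an asymptotic sketch. It still requires control of the empirical Hessian, does not treat the index, and passes only from population to empirical stationary points. Some smoothness is needed in any approach. Convergence in $C^1$ alone preserves neither the number of stationary points nor their indices [9], and the transfer can fail for nonsmooth losses [10].

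Our observation is that the assumptions of [2], which bound third derivatives, make a statistical estimate of the Hessian redundant. By Landau's interpolation argument [11], close gradients then force close Hessians. The proof reduces to one concentration estimate (Theorem 1) and one short calculus lemma (Lemma 2). It needs no Hessian concentration, no bound on the Hessian's truncation bias, and no topology. The lemma is symmetric in the two objectives, so it also gives the converse. The individual tools are classical, and the contraction step is the one in [6].

Read literally, Theorem 4 of [2] is false. We make three repairs, justified in Appendix A.

1. **The objective.** The empirical objective of [2] is not a smooth function with the gradient assigned to it. We state the properties that are needed and verify them for two standard estimators.
2. **The horizon.** We require the truncation bias to be at most of the order of the sampling error. This condition appears in [2, Lemma 9] but is missing from the theorem.
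3. **The constant.** The theorem leaves a constant $C$ unspecified, and its proof takes $C=18/\zeta$. That value cannot work, because $C$ must also depend on the discount factor.

With these repairs, Corollary 1 gives the sample size condition and the distance bound of [2] in their printed form.

## 2 Preliminaries

Consider a Markov decision process with finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $\mathcal P$, rewards $\mathsf r(s,a)\in[0,1]$, discount factor $\gamma\in[0,1)$ and a fixed initial distribution. Put
$$d=|\mathcal S||\mathcal A|,\qquad h=\frac1{1-\gamma}.$$
The policy $\pi_\theta(a|s)$ is positive and $C^3$ in $\theta\in\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $B(x,\delta)$ for a closed ball. The parameter set $\Theta$ is a closed ball of radius $r$.

Let $p_\theta(\tau)$ be the probability of a trajectory $\tau=(s_0,a_0,\dots,s_{t-1},a_{t-1})$. Its score is
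$$S_t=\nabla\log p_\theta(\tau)=\sum_{j<t}\nabla\log\pi_\theta(a_j|s_j).$$
For a horizon $H\ge1$, let $R(\tau)=\sum_{t<H}\gamma^t\mathsf r(s_t,a_t)$ and $V_H(\theta)=\mathbb E_\theta R$. The value function is $V=\lim_{H\to\infty}V_H$.

Given $n$ independent trajectories of $\pi_\theta$, the value estimator and the REINFORCE gradient estimator used in [2] are
$$\frac1n\sum_{i=1}^nR(\tau_i)\qquad\text{and}\qquad\frac1n\sum_{i=1}^nR(\tau_i)S_H(\tau_i).\tag{1}$$
The first takes finitely many values, so its derivative in $\theta$ is zero wherever it exists. There are two standard ways to turn (1) into a smooth function.

*Shared noise* (cf. [12,13]). Let $\omega$ consist of a random initial state and, for each $t<H$ and each $(s,a)$, an independent next state drawn from $\mathcal P(\cdot|s,a)$. This takes $Hd$ calls to a simulator. Given $\omega$, only the actions are random. For independent copies $\omega_i$, put
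$$\hat V_n(\theta)=\frac1n\sum_{i=1}^n\mathbb E_\theta[R\mid\omega_i].\tag{2}$$
At every $\theta$, this function and its gradient are the estimators (1) with the action randomness averaged out.

*Likelihood ratios* [14]. For independent trajectories with a fixed law $q$, put
$$\hat V_n(\theta)=\frac1n\sum_{i=1}^n\frac{p_\theta(\tau_i)}{q(\tau_i)}R(\tau_i).\tag{3}$$
If $q=p_\vartheta$, the value and gradient of this function at $\vartheta$ are exactly (1).

We use Bernstein's inequality for vectors ([16, Theorem 3.4], in the form of [17, Lemma 2]). If $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d. with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le\sigma^2$, then for $\ell>0$,
$$\mathbb P\left(\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|>\sigma\sqrt{\frac{2\ell}n}+\frac{2b\ell}n\right)\le2e^{-\ell}.\tag{4}$$

## 3 Uniform Convergence Results

The three assumptions of [2] are in force throughout.

**Assumptions 1–3.** *For some positive constants $G_g,G_h,G_t$ and all $\theta,s,a$,*
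$$\|\nabla\log\pi_\theta(a|s)\|\le G_g,\qquad\|\nabla^2\log\pi_\theta(a|s)\|\le G_h,\qquad\|\nabla^3\log\pi_\theta(a|s)\|\le G_t.$$

Put $G=\max\{G_g,G_h^{1/2},G_t^{1/3}\}$.

### 3.1 Regularity of the Objectives

**Definition 1 (Admissible objective).** *A random $C^3$ function $\hat V_n$ is admissible on a ball $B$, with constants $W\ge1$ and $M,L>0$, if the following hold.*

*(a) For each $\theta\in B$, the gradient $\nabla\hat V_n(\theta)$ is an average of $n$ independent copies of a vector $X$ with*
$$\mathbb EX=\nabla V_H(\theta),\qquad\mathbb E\|X\|^2\le\sigma^2,\qquad\|X\|\le\sigma\sqrt H,\qquad\text{where }\sigma=WhG_g\sqrt H.$$

*(b) On $B$, both $V$ and $\hat V_n$ have second derivative of norm at most $M$ and third derivative of norm at most $L$.*

**Lemma 1.**

*(i) $\|\nabla V-\nabla V_H\|\le hG_g\gamma^H\sqrt{H+h}$ everywhere.*

*(ii) The objective (2) is admissible on every ball, with $W=1$, $M=2G^2h^2$ and $L=10G^3h^3$.*

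*(iii) The objective (3) is admissible on every ball on which $p_\theta\le Wq$, with $M=2WG^2h(H+h)^2$ and $L=10WG^3h(H+h)^3$.*

*Proof.* The summands of $S_t$ have mean zero given the past, because $\sum_a\nabla\pi_\theta(a|s)=0$. Hence, as in [15], $\mathbb E_\theta\|S_t\|^2\le tG_g^2$. Also $\|S_t\|\le tG_g$, $\|\nabla S_t\|\le tG^2$ and $\|\nabla^2S_t\|\le tG^3$. Differentiating $\nabla p_\theta=p_\theta S_t$ gives
$$\|\nabla^2p_\theta\|\le p_\theta\big(\|S_t\|^2+tG^2\big),\qquad\|\nabla^3p_\theta\|\le p_\theta\big(\|S_t\|^3+3tG^2\|S_t\|+tG^3\big).\tag{5}$$
Summing over trajectories, we find that $v_t(\theta)=\mathbb E_\theta\,\mathsf r(s_{t-1},a_{t-1})$ satisfies
$$\|\nabla v_t\|\le G_g\sqrt t,\qquad\|\nabla^2v_t\|\le2G^2t,\qquad\|\nabla^3v_t\|\le5G^3t^2.\tag{6}$$
So $V=\sum_{t\ge1}\gamma^{t-1}v_t$ may be differentiated termwise three times. Since $\sum\gamma^{t-1}t=h^2$ and $\sum\gamma^{t-1}t^2\le2h^3$, we get $\|\nabla^2V\|\le2G^2h^2$ and $\|\nabla^3V\|\le10G^3h^3$.

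(i) Use (6) and Jensen's inequality, which gives $\sum_{t>H}\gamma^{t-1}\sqrt t\le h\gamma^H\sqrt{H+h}$.

(ii) The derivation of (6) is unchanged if we condition on $\omega$. Thus $\mathbb E_\theta[R\mid\omega]$ obeys the bounds just found for $V$. Its gradient has norm at most $hG_g\sqrt H$ and mean $\nabla V_H$.

(iii) Here $X=(p_\theta/q)RS_H$ with $0\le R\le h$. It has mean $\nabla V_H$, norm at most $WhHG_g$, and second moment at most $Wh^2HG_g^2$. By (5), the second and third derivatives of (3) have norms at most $2Wh(HG)^2$ and $5Wh(HG)^3$. □

*Remark 1.* The argument of [2] proceeds as if $\hat V_n$ had bounded second and third derivatives and had the REINFORCE estimator as its gradient at every $\theta$. Those premises imply admissibility with $W=1$, by the computation in (iii) with $q=p_\theta$. So the results below apply under them too. For (3) with $q=p_\vartheta$, one may take $W=e$ on $B(\vartheta,1/(HG_g))$, but $W$ can be exponentially large on larger balls.

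### 3.2 Uniform Convergence of Gradient

Fix $n\ge2$ and $\mathcal E\in(0,1)$, and put $\eta=\sqrt{d\log(n/\mathcal E)/n}$.

**Theorem 1.** *Let $\hat V_n$ be admissible on a ball $B$ of radius $\bar r$, and suppose $\gamma^H\le\eta\le1/(4\sqrt H)$. With probability at least $1-\mathcal E$,*
$$\sup_{\theta\in B}\|\nabla\hat V_n(\theta)-\nabla V(\theta)\|\le\varepsilon_n:=4\sigma\eta+\frac{12M\bar r}n.$$

*Proof.* We use a net, as in [2,3]. The condition $\eta\le1/4$ forces $n\ge6$. By comparison of volumes, $B$ contains a $(6\bar r/n)$-net of at most $(1+n/3)^d\le(n/2)^d$ points.

Apply (4) at each net point with $\ell=n\eta^2$. Outside an event of probability at most $2(n/2)^d(\mathcal E/n)^d\le\mathcal E$, every net point satisfies
$$\|\nabla\hat V_n-\nabla V_H\|\le\sqrt2\,\sigma\eta+2\sigma\sqrt H\eta^2\le2\sigma\eta.$$
Since $1-H/h\le\gamma^H\le1/4$, we have $h\le3H$, so Lemma 1(i) gives $\|\nabla V_H-\nabla V\|\le2\sigma\eta$. Finally, $\nabla\hat V_n-\nabla V$ is $2M$-Lipschitz, so passing from the net to $B$ adds at most $12M\bar r/n$. □

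## 4 Characterizing the Landscape of Policy Gradient Methods

**Definition 2 (Non-degeneracy and index).** *A stationary point is $\zeta$-non-degenerate if all eigenvalues of the Hessian there have absolute value at least $\zeta>0$. Its index is the number of negative eigenvalues.*

Fix $\zeta>0$, and put $\delta=\zeta/(8L)$ and $\bar r=r+2\delta$. In this section $\hat V_n$ is admissible on the ball of radius $\bar r$ concentric with $\Theta$. By Lemma 1, this is automatic for (2).

**Theorem 2.** *Suppose that*
$$\gamma^H\le\eta\le\frac1{4\sqrt H}\qquad\text{and}\qquad\varepsilon_n\le\frac{\zeta^2}{64L}.\tag{7}$$
*With probability at least $1-\mathcal E$, both of the following hold.*

*(i) For every $\zeta$-non-degenerate stationary point $\theta_k\in\Theta$ of $V$, the function $\hat V_n$ has exactly one stationary point $\theta_k'$ in $B(\theta_k,\delta)$. It is $\zeta/2$-non-degenerate, has the same index as $\theta_k$, and satisfies*
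$$\|\theta_k'-\theta_k\|\le\frac{2\varepsilon_n}\zeta=\frac{8WG_g}{\zeta(1-\gamma)}\sqrt{\frac{H|\mathcal S||\mathcal A|\log(n/\mathcal E)}n}+\frac{24M\bar r}{\zeta n}.\tag{8}$$
*The map $\theta_k\mapsto\theta_k'$ is one-to-one.*

*(ii) The same is true with $V$ and $\hat V_n$ exchanged.*

**Corollary 1 (Theorem 4 of [2], repaired).** *There is a constant $C$ with the following property. If $\gamma^H\le\eta$ and*
$$n\ge\max\left\{\frac{C^2HG_h|\mathcal S||\mathcal A|\log(n/\mathcal E)}{(1-\gamma)^2},\ \frac{CHG_tr}{1-\gamma}\right\},\tag{9}$$
*then with probability at least $1-\mathcal E$ the conclusions of Theorem 2 hold, and*
$$\|\theta_k'-\theta_k\|\le\sqrt{\frac{C^2HG_g|\mathcal S||\mathcal A|\log(n/\mathcal E)}{n(1-\gamma)^2}}+\frac{CHG_hr}{n(1-\gamma)}.\tag{10}$$
*The constant depends only on $\zeta,\gamma,G_g,G_h,G_t$ and $W,M,L$. For the objective (2), it therefore depends only on $\zeta,\gamma,G_g,G_h,G_t$.*

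The passage from $\zeta$ to $\zeta/2$ also occurs in [2]. The leading term of the distance bound does not need the enlarged constant: for $W=1$ and $G_g\le5$, the first term of (8) is at most the first term of (10) with $C=18/\zeta$. For the objective (3), $C$ also depends on $H$ through $M$ and $L$.

Condition (7) asks for $n$ of order $\zeta^{-4}$, up to a logarithm. The same power appears in [3, Theorem 2(b)], and Appendix A shows that it is necessary.

The deterministic part of the proof is the following lemma.

**Lemma 2.** *Let $\delta=\zeta/(8L)$. Suppose that on $B(x,2\delta)$ the Hessians of $f$ and $g$ are $L$-Lipschitz in operator norm, and $\|\nabla g-\nabla f\|\le\varepsilon\le L\delta^2$. If $x$ is a $\zeta$-non-degenerate stationary point of $f$, then $g$ has exactly one stationary point $x'$ in $B(x,\delta)$. It is $\zeta/2$-non-degenerate, has the same index as $x$, and satisfies $\|x'-x\|\le2\varepsilon/\zeta$.*

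*Proof.* Put $\phi=g-f$ and $A=\nabla^2f(x)$. For $y\in B(x,\delta)$ and a unit vector $u$, Taylor's formula gives
$$\delta\|\nabla^2\phi(y)u\|\le\|\nabla\phi(y+\delta u)-\nabla\phi(y)\|+L\delta^2\le3L\delta^2.$$
Hence
$$\|\nabla^2g(y)-A\|_{\rm op}\le3L\delta+L\delta=\zeta/2\qquad\text{on }B(x,\delta).\tag{11}$$
By Weyl's inequality, the ordered eigenvalues of $\nabla^2g(y)$ are within $\zeta/2$ of those of $A$. So they have the same signs, and absolute values at least $\zeta/2$.

The stationary points of $g$ are the fixed points of $T(y)=y-A^{-1}\nabla g(y)$. By (11), $T$ is $\frac12$-Lipschitz on $B(x,\delta)$. Moreover $\|T(x)-x\|\le\varepsilon/\zeta\le\delta/8$. So $T$ maps this ball into itself and has exactly one fixed point $x'$ there. Finally, $\|x'-x\|\le\frac12\|x'-x\|+\varepsilon/\zeta$. □

*Proof of Theorem 2.* Work on the event of Theorem 1, and note that $L\delta^2=\zeta^2/(64L)$. Apply Lemma 2 with $(f,g)=(V,\hat V_n)$ for (i), and with $(f,g)=(\hat V_n,V)$ for (ii). Two points with the same image are at most $4\varepsilon_n/\zeta\le\delta$ apart, so they coincide by Lemma 2 with $g=f$. □

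*Proof of Corollary 1.* Since $1/n\le\eta$, we have
$$\varepsilon_n\le c\,(\sqrt H\eta+r/n),\qquad c=4WhG_g+24M\delta+12M.$$
Condition (9) gives $\sqrt H\eta\le1/(Ch\sqrt{G_h})$ and $r/n\le1/(ChG_t)$, so (7) holds once $C$ is large. The right side of (10) is at least $Ch(\sqrt{G_g}\sqrt H\eta+G_hr/n)$, which exceeds $2\varepsilon_n/\zeta$ once $C$ is large. Both requirements on $C$ involve only the listed quantities. □

## 5 Conclusion

When third derivatives are bounded, uniform convergence of the gradient alone matches the non-degenerate stationary points of the population and empirical objectives, in both directions and with their indices. This proves the landscape theorem of [2] at its stated rate, after the three repairs above. The convergence theorems of [2] for the objective and for the Hessian are not needed.

## A Counterexamples to the Unrepaired Statement

This appendix is not used in the proofs above.

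Take a start state $s_0$ and two absorbing states, *good* and *bad*. The reward is 1 in the good state and 0 elsewhere. The actions are $+,-,0$, so $d=9$. From $s_0$, each action $\pm$ leads to either absorbing state with probability $1/2$, and action $0$ leads to the bad state.

The policy is uniform in the absorbing states. Write $x_j=\sin\theta^{(j)}$, where $\theta^{(j)}$ is the $j$-th coordinate of $\theta$. For $0<\alpha\le1$, set
$$\pi_\theta(\pm|s_0)=\frac{1+u\pm v}3,\qquad\pi_\theta(0|s_0)=\frac{1-2u}3,$$
$$u=\frac1{20}\Big(\frac\alpha2x_1^2+\frac13x_1^3+\frac12\sum_{j=2}^9x_j^2\Big),\qquad v=\frac{x_1}{20}.$$
All action probabilities are at least $1/6$, so Assumptions 1–3 hold with absolute constants. The value function is $V=\gamma h(1+u)/3$. For $\gamma>0$, the origin is a stationary point of index 0, and it is $\zeta$-non-degenerate with $\zeta=\gamma h\alpha/60$. Take $\Theta=B(0,1)$ and $\mathcal E=1/4$.

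**The objective.** In [2, Lemma 6], the empirical Hessian is obtained by differentiating the REINFORCE estimator with the trajectories held fixed. This gives
$$\frac1n\sum_iR(\tau_i)\nabla^2\log p_\theta(\tau_i).$$
Take $\alpha=1/40$. Only trajectories that begin with $\pm$ contribute, and at the origin
$$\partial_1^2\log\pi_\theta(\pm|s_0)=\frac\alpha{20}-\frac1{400}<0.$$
So on a fixed neighbourhood of the origin the $(1,1)$ entry of this matrix is nonpositive, whatever the sample. No point of that neighbourhood is non-degenerate with index 0. Yet for any fixed $C$, with $H=\lceil h\log n\rceil$ and $n\to\infty$, condition (9) holds and the radius (10) tends to zero. Under this reading the conclusion fails with probability one.

**The horizon.** If $H=1$, then $R\equiv0$. The estimators (1)–(3) vanish identically and have no non-degenerate stationary point, however large $n$ is.

**The constant.** Let $H\ge2$. The objective (2), and the objective (3) with $q=p_0$, are both positive multiples of
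$$(N_++N_-)(1+u)+(N_+-N_-)v.$$
For (2), $N_\pm$ counts the $\omega_i$ in which the initial action $\pm$ leads to the good state. For (3), it counts the trajectories that begin with $\pm$ and reach the good state. In both cases $N_++N_-\le2n$. Also $N_+-N_-$ is a sum of $n$ i.i.d. symmetric, non-constant variables in $\{0,\pm1\}$, whose law does not depend on $\alpha$, $\gamma$ or $H$.

The derivative of the displayed function in $\theta^{(1)}$ is
$$\frac{\cos\theta^{(1)}}{20}\Big[(N_++N_-)(\alpha x_1+x_1^2)+N_+-N_-\Big].$$
Since $\alpha x_1+x_1^2\ge-\alpha^2/4$, there is no stationary point in $\Theta$ when $N_+-N_->n\alpha^2/2$. By the central limit theorem, this event has probability tending to $1/2$ whenever $n\to\infty$ and $n\alpha^4\to0$. For fixed $\gamma$, a sample size of order $\zeta^{-4}$ is therefore necessary.

Now let $\gamma\to1$, with
$$\alpha=\frac1{\gamma h},\qquad n=\lceil h^{7/2}\rceil,\qquad H=\lceil h\log n\rceil.$$
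Then $\zeta=1/60$, $\gamma^H\le1/n\le\eta$ and $n\alpha^4\to0$. For fixed $C$, the right side of (9) is $O(h^3\log^2h)$, so (9) eventually holds, and the radius (10) tends to zero. But with probability at least $1/2-o(1)$ there is no stationary point in $\Theta$. Thus no constant depending only on $\zeta,G_g,G_h,G_t$ can work, and in particular $C=18/\zeta$ does not.

The corresponding gap in [2] is the assertion that $\|\nabla V\|$ equals the chosen threshold on the boundary of each component. In [3] this follows from a strong Morse hypothesis, which [2] does not assume.
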